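# The Fault-Free Convergence Rate of Equal-Weight W-MSR on Robust Graphs Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the W-MSR algorithm, each node discards up to $f$ high and $f$ low values before averaging. Zhang and Sundaram proved that it reaches consensus on every $(2f+1)$-robust graph. We show that this guarantee cannot be refined into a method for finding the rate of convergence. We study synchronous W-MSR with equal weights and no malicious nodes, and its geometric rate in the worst case over the initial values. For all fixed $f,r\ge1$, no algorithm takes an undirected $r$-robust graph and a tolerance and returns this rate to within the tolerance. It is also undecidable whether the rate is below $1/2$. The result is sharp in two respects: for $f=0$ the rate is the modulus of an eigenvalue, and for every $f$ it is the limit of a computable sequence of upper bounds.

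## I. Introduction

Two questions are asked of every consensus algorithm: on which networks does it succeed, and how quickly? For linear averaging on an undirected graph, connectivity answers the first and the second-largest eigenvalue modulus answers the second. This formula for the rate underlies much of the work on comparing and designing networks.

Linear averaging can be captured by a single misbehaving node, so resilient algorithms filter out extreme values first. Zhang and Sundaram [1] introduced the W-MSR algorithm and showed that high connectivity does not guarantee its success. They replaced connectivity with *robustness*, and proved that $(2f+1)$-robustness is sufficient and $(f+1)$-robustness is necessary against $f$-local adversaries. This leaves open what should replace the eigenvalue. As noted in [1], filtering turns a fixed network into a system with state-dependent switching, so no single matrix describes the algorithm.

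We show that there is no computable replacement. From any Turing machine, we construct an undirected graph of any desired robustness on which equal-weight W-MSR has rate exactly $1/2$ if the machine can run forever, and a rate smaller by a known margin otherwise. The graph is fixed, consensus is guaranteed, and no node misbehaves. The uncomputability comes entirely from the filter, and it is already present when $f=1$.

There are two difficulties. First, the update rule is given, so the machine must be encoded in the edges alone. We store numbers in large cliques, where the filter has a very small effect that can be calculated exactly, and we simulate the machine in correspondingly small steps. Second, the rate is a worst case over all initial values, including those that encode nothing. We arrange that every trajectory either decays quickly or is drawn into the region where the calculation is exact.

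## II. System Model

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a finite simple undirected graph, and let $x_v[t]\in\mathbb R$ be the value of node $v$ at time-step $t$. Every node applies the W-MSR algorithm of [1] with parameter $2f$ and equal weights.

1. Node $v$ receives the values of its neighbors.
2. Among the values strictly above $x_v[t]$, it removes the $f$ largest, or all of them if there are fewer than $f$. It treats the values strictly below $x_v[t]$ symmetrically.
3. It sets $x_v[t+1]$ to the arithmetic mean of its own value and the remaining values.

The spread $\Phi[t]=\max_vx_v[t]-\min_vx_v[t]$ is nonincreasing. The update commutes with adding a constant to all values and with multiplying them by any real number.

**Definition 1 ($r$-robust graph [1]).** A graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more neighbors outside that set.

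**Definition 2 (rate).** Let $\bar\Phi_t=\sup\{\Phi[t]:\Phi[0]=1\}$. The *rate* of W-MSR on $\mathcal G$ is
$$\rho_f(\mathcal G)=\lim_{t\to\infty}\bar\Phi_t^{1/t}=\inf_{t\ge1}\bar\Phi_t^{1/t}.$$

The limit exists and equals the infimum because $\bar\Phi_{t+t'}\le\bar\Phi_t\bar\Phi_{t'}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $x^+=\max(x,0)$. The function $\operatorname{sat}_u(x)=\max(-u,\min(x,u))$ is applied coordinatewise to vectors.

## III. The Rate of Asymptotic Consensus

### A. Previous Results on Rates and Decidability

Convergence rates for filtering algorithms on complete graphs go back to Dolev et al. [2]. On general graphs, the arguments of [1], [3], [4] follow a set of influenced nodes as it grows, losing a factor of the smallest weight at each step. Such arguments bound the rate from above but do not determine it. The qualitative condition is decidable, although testing robustness is coNP-complete [5].

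The closest undecidability results concern systems whose update rule is part of the input. Blondel, Bournez, Koiran and Tsitsiklis [6] proved that global stability of saturated linear systems is undecidable. We borrow their idea of handling all initial states through Hooper's theorem [7]. Chazelle [8] showed that averaging systems with state-dependent switching can simulate Turing machines, and we use his idea of computing relative to a scale that shrinks with time. In his construction the matrices, the switching rule and the initial state are all designed for the purpose. Here only an undirected graph may be chosen.

Under *arbitrary* switching among finitely many rational matrices, consensus is decidable [9] and the rate is a joint spectral radius. Comparing a joint spectral radius with a threshold is undecidable [10], but by [11] it can be computed to any prescribed accuracy. For W-MSR we show that even this is impossible.

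### B. Statement of the Results

We first record what can be computed.

**Proposition 1.** *The number $\bar\Phi_t$ is rational and computable from $\mathcal G$, $f$ and $t$. Hence $\rho_f(\mathcal G)$ is the limit of a computable nonincreasing sequence.*

*Proof.* Fix the ordering of the values, including ties, at each of the times $0,\dots,t$. The initial states that produce these orderings are described by finitely many strict and weak rational linear inequalities, and $\Phi[0]$ and $\Phi[t]$ are linear on them. So $\bar\Phi_t$ is found by solving finitely many linear programs. Now take $\min_{1\le t'\le t}\bar\Phi_{t'}^{1/t'}$. ∎

Call a Turing machine with a two-way infinite tape *immortal* if it runs forever from some configuration, and *mortal* otherwise. The configuration may have any state and any tape contents, including infinitely many nonblank symbols. Hooper [7] proved that immortality is undecidable.

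**Theorem 1.** *Given integers $f,r\ge1$ and a Turing machine $\mathsf M$, one can compute an undirected $r$-robust graph $\mathcal G$ and a rational $\Delta>0$ such that, for equal-weight W-MSR with no malicious nodes:*

1. *if $\mathsf M$ is immortal, then $\rho_f(\mathcal G)=1/2$, and some trajectory has $\Phi[t]=\Theta(2^{-t})$;*
2. *if $\mathsf M$ is mortal, then $\rho_f(\mathcal G)\le1/2-\Delta$.*

**Corollary 1.** *Fix $f,r\ge1$. No algorithm takes an undirected $r$-robust graph and a positive rational tolerance and returns $\rho_f(\mathcal G)$ to within that tolerance. The set of such graphs with $\rho_f(\mathcal G)<1/2$ is recursively enumerable but undecidable.*

*Proof.* An approximation to within $\Delta/3$, or a decision about the threshold, would decide immortality. Enumerability follows from Proposition 1. ∎

**Remark 1.** The rate $1/2$ is attained by a single trajectory. Theorem 1 therefore also holds if the rate is defined as $\sup_{x[0]}\limsup_t\Phi[t]^{1/t}$.

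## IV. Simulating a Machine in Small Steps

Our graph will carry out a recursion with a small step and a delay of two time-steps. In this section we design that recursion. Call a function *piecewise linear* (PL) if it is built from rational affine functions by finitely many rational linear combinations and maxima. By induction, every PL function can be written effectively as a difference of two maxima of rational affine functions.

### A. A Clocked Recursion

We start with the standard affine encoding of a tape [12], [6], made injective by recording the history, as in [13]. A *box* is a product of closed rational intervals, some of which may be points.

**Lemma 1.** *From $\mathsf M$ one can compute an injective partial map $T$ of $[0,1]^4$ into itself that has an infinite forward orbit if and only if $\mathsf M$ is immortal. Its domain is a finite union of disjoint boxes, and on each of them it is an invertible diagonal rational affine map.*

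*Proof.* Choose $\nu$ so that the states, the symbols, and the triples (state, symbol, symbol) can each be numbered by digits $0,\dots,\nu-1$. Put $\operatorname{push}_d(x)=(2d+x)/(2\nu)$. The intervals $I_d=\operatorname{push}_d([0,1])$ are disjoint.

Decode $x\in[0,1]$ as an infinite word. If $x\in I_d$ for a symbol $d$, the word is $d$ followed by the word of $\operatorname{push}_d^{-1}(x)$. Otherwise it is blank. The point $(d_0/\nu,x_1,x_2,x_3)$ represents state $d_0$, with the word of $x_1$ to the left of the head and the word of $x_2$ starting at the head.

For each triple $(d_0,d_1,d_2)$ such that $\mathsf M$ has an instruction for state $d_0$ and scanned symbol $d_2$, take the box $\{d_0/\nu\}\times I_{d_1}\times I_{d_2}\times[0,1]$. On it, $T$ translates the first coordinate to the new state, applies to $x_1,x_2$ the pushes and inverse pushes that carry out the instruction, and pushes the number of the triple onto $x_3$. The last coordinate makes the images of the boxes disjoint.

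Each step of $T$ decodes to a step of $\mathsf M$, so an infinite orbit gives an infinite run. Conversely, encode the two half-tapes of an infinite run by the points of the corresponding nested intervals. All iterates of the resulting point lie in the domain. ∎

Next we simulate $T$ with a clock and two registers that are updated in turn, following Branicky [14]. We use Fredkin's second-order form of a reversible rule (see [15]): adding $T(\omega_1)-T^{-1}(\omega_1)$ to a point $\omega_0$ of an orbit produces $\omega_2$.

The common domain of $T$ and $T^{-1}$ is a union of disjoint boxes $\Gamma$, and on each of them $T-T^{-1}$ is an affine map $\psi_\Gamma$. For a sufficiently large rational $c$, the sum
$$\psi=\sum_\Gamma\operatorname{sat}_{(1-c\operatorname{dist}_\infty(\cdot,\Gamma))^+}(\psi_\Gamma)$$
is a PL map from $\mathbb R^4$ to $[-1,1]^4$ that extends $T-T^{-1}$.

The state is $\xi=(\theta,\zeta,P,Q,w)\in\mathbb R^{11}$. Here $(\theta,\zeta)$ is the clock, $P,Q\in\mathbb R^4$ are the registers, and $w$ will accumulate errors. Let $Z$ be the set of *legal* states, defined by
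$$8\le|\theta|+|\zeta|\le41,\qquad P,Q\in[0,1]^4,\qquad w=0,$$
$$Q=T(P)\ \text{ if }\theta>3,\qquad P=T(Q)\ \text{ if }\theta<-3.$$

This set is a finite union of compact rational polytopes. For each polytope, take the largest violation of its defining inequalities, which include $\pm w\le0$. Let $\phi$ be the minimum of these quantities and $1$. Then $\phi$ is PL, vanishes exactly on $Z$, and satisfies
$$\min(1,|w|)\le\phi(\xi)\le1.\tag{1}$$

Let $\mu$ be the odd function with $\mu(x)=\frac1{100}\min((x-3)^+,13-x)$ for $x\ge0$. Put $\sigma(x)=\min(x^+,1)$ and $\Omega(\theta,u)=\sigma(\theta+u)-\sigma(\theta)$, coordinatewise in $u$. Define a vector field $h^0$ by
$$\begin{aligned}
h^0_\theta&=\operatorname{sat}_1(\zeta)+\mu(\theta),&h^0_\zeta&=-\operatorname{sat}_1(\theta)+\mu(\zeta),\\
h^0_Q&=\operatorname{sat}_{\zeta^+}\big(\Omega(\theta,\psi(P))\big),&h^0_P&=\operatorname{sat}_{(-\zeta)^+}\big(\Omega(\theta,\psi(Q))\big),\\
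h^0_w&=3\phi(\xi)-w.
\end{aligned}$$
Finally, let $b(\xi)=\operatorname{sat}_{50}(h^0(\xi)+\xi)$ and $h(\xi)=b(\xi)-\xi$. Then $b$ is bounded and PL, $h=h^0$ on $Z$, and $h_w=3\phi-w$ everywhere.

**Lemma 2.** *Let $1/\epsilon$ be an integer above a computable bound, and consider*
$$\xi[t+1]=\xi[t]+\epsilon h(\xi[t-2]),\qquad t\ge0.\tag{2}$$
*If (2) has a solution lying in $Z$, then $\mathsf M$ is immortal. If $\mathsf M$ is immortal, then (2) has a solution lying in $Z$ with $\xi[-2]=\xi[-1]=\xi[0]$.*

*Proof.* We may work with $h^0$, under which the clock is autonomous. On the annulus $8\le|\theta|+|\zeta|\le41$, both $|\mu(\theta)|$ and $|\mu(\zeta)|$ are at most $0.28$, so
$$\zeta h^0_\theta-\theta h^0_\zeta\ge0.72(|\theta|+|\zeta|)-\tfrac12>5.$$
The delay changes a clock step by $O(\epsilon^2)$. A clock that stays in the annulus therefore turns clockwise by $\Theta(\epsilon)$ per step.

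Since $\Omega(\theta,u)=0$ for $|\theta|\ge2$ and $|u|\le1$, the register $P$ is constant during each upper half-turn, and $Q$ is constant during each lower half-turn. For a solution in $Z$, we have $Q=T(P)$ at the end of each upper half-turn and $P=T(Q)$ at the end of each lower one. The values held constant in successive half-turns thus form an infinite orbit of $T$.

Conversely, let $\omega_0,\omega_1,\dots$ be an orbit, and start from $(-10,0,\omega_1,\omega_0,0)$. Consider
$$E=\int_0^\theta\operatorname{sat}_1+\int_0^\zeta\operatorname{sat}_1,\qquad\text{for which}\quad E\le|\theta|+|\zeta|\le E+1.$$
Its derivative along $h^0$ is $\mu(|\theta|)+\mu(|\zeta|)$. This is at least $1/100$ when $8\le E\le10$, and at most $-1/100$ when $38\le E\le40$. The gradient of $E$ is Lipschitz and $E$ starts at $9.5$, so for small $\epsilon$ it remains in $[8,40]$. Hence the clock stays in the annulus.

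During an upper half-turn, $\theta$ increases by exactly $\epsilon$ at every step with $|\theta|\le5/2$. It therefore crosses this interval once, in an arithmetic progression. For any $\theta_0$,
$$\sum_{k\in\mathbb Z}\epsilon\,\Omega(\theta_0+k\epsilon,u)=u.$$
Indeed, the left side is continuous and piecewise linear in $u$ and vanishes at $0$. Its derivative is $\epsilon\cdot\#\{k:0<\theta_0+k\epsilon+u<1\}=1$ almost everywhere.

Every term of the sum has the sign of $u$. So each coordinate of $Q$ moves monotonically from $\omega_0$ to $\omega_0+\psi(\omega_1)=\omega_2$, and all of this movement occurs while $|\theta|<3$. The next half-turn moves $P$ from $\omega_1$ to $\omega_3$ in the same way, and so on. By induction the state remains legal and $w$ remains $0$. ∎

### B. From Mortality to a Rate

We now make the recursion homogeneous, with a scale that shrinks whenever the state is illegal. For $z\in\mathbb R^m$, write $a=a(z)$ for the mean of its coordinates, and $y=z-a\mathbf1$. Define the cone
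$$\mathcal C=\{z:a>0,\ |y|\le\tau a\},\qquad\tau=\frac1{50(m+1)}.$$
We consider recursions
$$z[t+1]=z[t]+\epsilon g(z[t-2]),\qquad g_i(z)=\sum_{J\in\mathcal J}\beta_{iJ}\max_{j\in J}z_j,\tag{3}$$
where $\mathcal J$ is a family of nonempty subsets of $\{1,\dots,m\}$ and the $\beta_{iJ}$ are rational. Call a solution *confined* if $z[t]\in\mathcal C$ and $|a[t+1]/a[t]-1|\le\epsilon/4$ for all $t\ge-2$.

**Lemma 3.** *From $\mathsf M$ one can compute $m$, a map $g$ as in (3), and a rational $\gamma\in(0,1/2]$ such that:*

*(a) $\langle y,g(z)\rangle\le-|y|^2/2$ whenever $a>0$ and $|y|\ge\tau a/2$.*

*(b) $|a(g(z))|\le a/8$ for $z\in\mathcal C$.*

*Moreover, whenever $1/\epsilon$ is an integer above a computable bound:*

*(c) There is a constant $C_\epsilon$ such that every confined solution has $a[t]\le C_\epsilon a[0]$. If $\mathsf M$ is mortal, every confined solution has $a[t]\le C_\epsilon(1-\epsilon\gamma/3)^ta[0]$.*

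*(d) If $\mathsf M$ is immortal, there is a confined solution with $z[-2]=z[-1]=z[0]$ and $a[t]=1$ for all $t$.*

The constant $C_\epsilon$ need not be computable.

*Proof.* Write $\phi$ and each coordinate of $b$ as a difference of two maxima of affine functions. Homogenize these functions to linear forms in $(a,\eta)\in\mathbb R\times\mathbb R^{11}$. Add the coordinates of $\eta$ to the list, and then add the negative of every form. The resulting map $\Lambda:\mathbb R^{12}\to\mathbb R^m$ takes values in $\mathbf1^\perp$, and $\Lambda(0,\cdot)$ is injective.

For a rational $s>0$, put $\iota(a,\eta)=a\mathbf1+s\Lambda(a,\eta)$. Every $z$ has a unique decomposition
$$z=\iota(a,\eta)+e,\qquad e\perp\mathbf1,\quad e\perp\Lambda(0,\mathbb R^{11}),$$
in which $a=a(z)$, and $\eta$ and $e$ are rational linear functions of $z$. For $a>0$ set $\xi=\eta/a$.

Let $F$ be $\phi$ or a coordinate of $b$, and let $J,J'$ index its two maxima. Then
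$$\hat F(z)=\frac1s\Big(\max_{j\in J}z_j-\max_{j\in J'}z_j\Big)\quad\text{satisfies}\quad|\hat F(z)-aF(\xi)|\le\frac{2|e|}s\tag{4}$$
for $a>0$. Define
$$g(z)=\iota\big(-\gamma\hat\phi(z),\ \hat b(z)-\eta\big)-\chi e.$$
This has the form (3), with singletons $J$ supplying the linear terms. We choose $\chi$, then $s$, then $\gamma$.

*Part (a).* Put $y_0=s\Lambda(0,\eta)+e$, so that $y-y_0=sa\Lambda(1,0)$. The projection of $g(z)$ onto $\mathbf1^\perp$ is
$$-y_0-(\chi-1)e+s\Lambda(-\gamma\hat\phi,\hat b).$$
By (4) and the boundedness of $\phi$ and $b$, the last term has norm at most $C_0(sa+|e|)$, for an integer $C_0$ independent of $s,\gamma,\chi$. Take $\chi=1+C_0^2$. Since $\langle y_0,e\rangle=|e|^2$,
$$\langle y_0,g(z)\rangle\le-|y_0|^2-C_0^2|e|^2+C_0|y_0|(sa+|e|)\le-\tfrac34|y_0|^2+C_0sa|y_0|.$$
Using $|e|\le|y_0|$, we obtain $\langle y,g(z)\rangle\le-\frac34|y|^2+C_1sa(|y|+sa)$, with $C_1$ independent of $s$ and $\gamma$. Choose $s$ small enough that (a) holds and $\iota(1,Z)\subset\mathcal C$.

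*Part (b).* We have $a(g(z))=-\gamma\hat\phi(z)$. Both $\hat\phi/a$ and $\xi$ are bounded on $\mathcal C$. Choose $\gamma$ so that (b) holds and $\gamma|\xi|\le1$ on $\mathcal C$.

*Part (d).* Take $z[t]=\iota(1,\xi[t])$, with $\xi[t]$ from Lemma 2.

*Part (c).* The component $e$ obeys $e[t+1]=e[t]-\epsilon\chi e[t-2]$. For $\epsilon\chi<1/8$, the polynomial $\lambda^3-\lambda^2+\epsilon\chi$ has a root in each of $(-\frac12,0)$, $(0,\frac12)$ and $(\frac12,1-\epsilon\chi)$. Thus $|e[t]|/a[t]=O((1-\epsilon/2)^t)$, uniformly over confined solutions. Write $\mathrm{err}_t$ for any term of this order, and $\phi_t=\phi(\xi[t])$. By (4),
$$a[t+1]=a[t]-\epsilon\gamma\,a[t-2]\,\phi_{t-2}+a[t]\,\mathrm{err}_t,\tag{5}$$
$$\xi[t+1]=\xi[t]+\epsilon\frac{a[t-2]}{a[t+1]}\Big(h(\xi[t-2])+\gamma\phi_{t-2}\,\xi[t]\Big)+\mathrm{err}_t.\tag{6}$$
The errors are summable, so (5) gives the first bound in (c).

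Now let $\mathsf M$ be mortal. By (1), (6) and $\gamma|\xi|\le1$,
$$w[t-2]\le1\quad\Longrightarrow\quad w[t+1]\ge w[t]+\tfrac\epsilon2\phi_{t-2}-|\mathrm{err}_t|.\tag{7}$$
Fix $t'$ after which the bounds on these errors sum to at most $1/4$. We claim that there is a $t''$ such that every confined solution has $w>1$ at some time in $[t',t'']$.

Suppose not. Then for every $\nu$ there is a confined solution with $w\le1$ on $[t',t'+2\nu^2]$. By (7), the sum of $\phi_t$ over this interval is bounded independently of $\nu$. Hence some window of length $\nu$, starting after time $\nu$, has $\sum\phi_t=O(1/\nu)$. Shift these windows to a common origin and take a subsequence along which $\xi$ converges at each time. The limit lies in $Z$. Apart from the first four times in the window, (5) shows that $a[t-2]/a[t+1]\to1$. By (6), a tail of the limit solves (2). This contradicts Lemma 2 and proves the claim.

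Since $g$ is Lipschitz, each step changes $w$ by $O(\epsilon)$, which we may take to be at most $1/12$. Consider any $t\ge t''$, and the last time in $[t',t]$ at which $w>1$. The next three steps lose at most $1/4$ in total, and (7) applies to all the remaining steps up to $t$. So $w[t]\ge1/2$, and therefore $\phi_t\ge1/2$. Equation (5) now gives $a[t+1]\le(1-\epsilon\gamma/3+|\mathrm{err}_t|)a[t]$ for $t\ge t''+2$, which proves (c). ∎

## V. Constructing the $r$-Robust Graph

### A. Description of the Graph

Take $m,g,\gamma$ from Lemma 3. Let $\ell$ be a common denominator of the $\beta_{iJ}$, and set $\beta_{0J}=0$. Let $\bar\beta\ge\max|\ell\beta_{iJ}|$ be a positive multiple of $5760f\ell$. Let $\delta\le1/(10m(m+1))$ be the reciprocal of an integer, small enough for an eigenvalue condition given in the Appendix. The last parameter is a large integer $n$ such that $\delta n$ is a multiple of $5760f\ell$.

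The graph consists of cliques $K_0,\dots,K_m$, a further clique $W$ (the *hub*), an independent set $X$ (the *pool*), and sets of $f$ nodes called *satellites*. To *join* two sets is to add all edges between them.

**Satellites.** Each satellite has a home clique and a *gain* $\alpha$.

| Satellite | Home | Gain |
|---|---|---|
| $B_j$, for $1\le j\le m$ | $K_j$ | $10/9$ |
| $Y_{J,j}$, for $J\in\mathcal J$ and $j\in J\cup\{0\}$ | $K_j$ | $4/3$ |
| $H$ | $K_1$ | $9/5$ |
| $L$ | $K_0$ | $9/5$ |

Add further satellites of gain $4/3$ until every $K_i$ is home to the same number $q\ge4$. For each $J$, make $\bigcup_jY_{J,j}$ a clique and join it to $H$ and $L$.

**Cliques.** Each $K_i$ has three kinds of nodes.

- There are $qn$ *plain* nodes, in $q$ batches of $n$. Each satellite with home $K_i$ is joined to its own batch.
- For each $J\in\mathcal J$ there are $2\bar\beta$ *$J$-readers*, joined to every $Y_{J,j}$. Of these, $\bar\beta+\ell\beta_{iJ}$ are also joined to $H$, and the rest to $L$.
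- For each $1\le j\le m$ there are $\delta n$ *$j$-dampers*, joined to $B_j$ and $L$.

The plain nodes will store $z$, the readers will evaluate $g$, and the dampers will deal with states far from $\mathcal C$. Readers and dampers are called *active*. Each $K_i$ has $N=m\delta n+2\bar\beta|\mathcal J|$ active nodes. Put
$$D=2\Big(qn+\frac89N\Big),\qquad\epsilon=\frac{128f\ell}{27D^2}.$$
Then $1/\epsilon$ is an integer and $\epsilon=\Theta(n^{-2})$.

**Hub and pool.** Call $D_v=\deg v+1-2f$ the *divisor* of $v$. It is the number of values that $v$ averages when it removes $2f$ of them. Let $|W|=D+f-qn-N$, and join $W$ to every $K_i$. Every plain node now has divisor $D$.

Let $X$ be an ordered set of $D/8-f$ nodes. Join each active node to the initial segment of $X$ that makes its divisor $9D/8$. This segment is all of $X$ for a damper, and all but $f|J|$ nodes for a $J$-reader. Join each node of a satellite of gain $\alpha$ to the initial segment that makes its divisor $2n/\alpha$. This is possible for large $n$, because $2/\alpha-1\in[\frac19,\frac45]$, there are at most $n/10$ dampers, and $|X|\ge n-f$.

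**Robustness.** By [1, Theorem 5], adding a node with at least $r$ neighbors to an $r$-robust graph preserves $r$-robustness. The clique $W$ is $r$-robust once $|W|\ge2r$. Add the cliques $K_i$, then the satellites, then the pool. For large $n$, each added node has at least $r$ earlier neighbors, so $\mathcal G$ is $r$-robust.

### B. Analysis of the Algorithm

From here on, asymptotic notation refers to $n\to\infty$. All implied constants, and the positive constants $c$ and $C$, are independent of $n$, $t$ and the initial values, and can be computed from the earlier parameters. Each $o(1)$ stands for $O(n^{-1/2})$. A sufficiently large $n$ can therefore be computed.

For $U\in\mathbb R^{m+1}$ with coordinate sum zero, define the *profile* $x^U$ to be the state with value

- $U_i$ on the plain nodes of $K_i$, and $\frac89U_i$ on its active nodes;
- $\alpha U_i$ on each satellite with home $K_i$ and gain $\alpha$;
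- $0$ on $W\cup X$.

For an arbitrary state $x$, let $S_i$, $S_W$ and $S_X$ be the sums of its values over $K_i$, $W$ and $X$. Define
$$U_i=\frac2D\Big(S_i-\frac1{m+1}\sum_{j=0}^mS_j\Big),\qquad R=\min_{\kappa\in\mathbb R}\|x-x^U-\kappa\mathbf1\|.$$
Applied to a profile $x^U$, this formula returns $U$. So $R$ is a seminorm that vanishes on constants and profiles, and $\Phi=\Theta(\|U\|+R)$.

The next lemma says that a trajectory decays quickly until it is close to a profile, and that it then stays close to one. Its proof is in the Appendix.

**Lemma 4.** *There is a computable integer $k$, independent of $n$, such that every trajectory has a time $t_0\le\infty$ with*
$$\Phi[t]\le C\sqrt n\,2^{-t-t/k}\,\Phi[0]\qquad(t\le t_0),$$
$$R[t]=O\big(\|U[t]\|/\sqrt n\big),\qquad U[t+1]=\tfrac12U[t]+O\big(\|U[t]\|/n\big)\qquad(t\ge t_0).$$
*If $x[0]$ is a profile, then $t_0=0$.*

If $U[t_0]=0$, the nodes already agree, so we exclude this case. Put
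$$z_i[t]=2^t\big(U_i[t]-U_0[t]\big),\qquad1\le i\le m.$$
For $t\ge t_0$ we then have
$$\Phi[t]=\Theta(2^{-t}|z[t]|),\qquad z[t+1]=z[t]+O(|z[t]|/n).\tag{8}$$

Call a time *positive* if $U_1,\dots,U_m$ are positive and the largest is at most $6/5$ times the smallest. Call it *negative* if this holds for $-U$. Since $2^tU_i=y_i+a/(m+1)$ for $i\ge1$, a time with $z\in\mathcal C$ is positive, with ratio at most $51/49$.

At positive times, the algorithm carries out (3) exactly, apart from a term that pushes $y$ toward zero.

**Lemma 5.** *At every positive time $t\ge t_0+3$,*
$$z[t+1]=z[t]+\epsilon g(z[t-2])-d,\tag{9}$$
*where $|d|=O(|z[t]|/n)$ and $\langle y[t],d\rangle\ge c|z[t]||d|$. If $z[t]\in\mathcal C$, then $d=0$. If $x[0]$ is a profile and we set $z[-2]=z[-1]=z[0]$, the same holds at positive times $t=0,1,2$.*

*Proof.* By Lemma 4, at each of the times $t-3,\dots,t$ the values are strictly ordered as
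$$H\ >\ \bigcup_{J,\ j\ge1}Y_{J,j}\ >\ \bigcup_{i\ge1}K_i\ >\ W\cup X\ >\ K_0\ >\ \bigcup_JY_{J,0}\ >\ L.$$
Here we used $\frac95>\frac43\cdot\frac65$ and $\frac43>\frac65$. Also, for $i\ge1$, every satellite with home $K_i$ lies above the plain nodes of $K_i$, which lie above its active nodes. For $i=0$ this order is reversed. We can now identify what each node removes.

*Hub nodes.* These have the same closed neighborhood, and each removes its $f$ largest and $f$ smallest values. So they share a value $x_W$ at times $t-2,t-1,t$.

*Plain nodes.* A plain node of $K_i$ removes its satellite and $f$ hub nodes. Its next value is $(S_i+(|W|-f)x_W)/D$. Thus at times $t'=t-1,t$ the plain nodes of $K_i$ share a value $\pi_i[t']$, and
$$\pi_i[t']-\pi_0[t']=2^{-t'}z_i[t'-1].\tag{10}$$

*The satellites $Y_{J,j}$.* Their nodes remove $H$ and $L$. For fixed $J$ they have divisor $3n/2$ and the same closed neighborhood, apart from their batches. So at time $t$ every node of $Y_{J,j}$ has a value $p_{J,j}$, equal to $\frac23\pi_j[t-1]$ plus a term independent of $j$. Hence
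$$p_{J,j}-p_{J,0}=\tfrac43\,2^{-t}z_j[t-2].\tag{11}$$

*Readers.* A $J$-reader joined to $L$ removes $L$ and $f$ copies of $\max_{j\in J}p_{J,j}$. If it lies in $K_i$, the values that it keeps sum to $S_i$ plus a term independent of $i$. A $J$-reader joined to $H$ removes $H$ and $Y_{J,0}$ instead. Its sum is larger by exactly
$$f\Big(\max_{j\in J}p_{J,j}-p_{J,0}\Big)=\tfrac43f\,2^{-t}\max_{j\in J}z_j[t-2].$$

*Dampers.* A $j$-damper in $K_i$ removes $L$, and the $f$ largest values among $B_j$ and the plain nodes of $K_i$. The values that it keeps sum to $S_i+S_W+S_X-d_{ij}$, where
$$d_{ij}=\sum_{v\in B_j}\big(\pi_i[t]-x_v[t]\big)^+.$$
In particular, $d_{0j}=d_{jj}=0$.

Now add the new values over $K_i$. The coefficient of $S_i[t]$ is $qn/D+8N/(9D)=1/2$. With $g_0=0$, and up to a term independent of $i$,
$$S_i[t+1]=\frac12S_i[t]+\frac8{9D}\Big(\frac43f\ell\,2^{-t}g_i(z[t-2])-\delta n\sum_jd_{ij}\Big).$$
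Subtract the equation for $i=0$ and multiply by $2^{t+2}/D$. This gives (9), with
$$d_i=\frac{2^{t+5}\delta n}{9D^2}\sum_jd_{ij}=O(|z[t]|/n).$$
If $z[t]\in\mathcal C$, every $d_{ij}$ vanishes, because $\frac{10}9>\frac{51}{49}$.

For the inner product we use the identity
$$\sum_{i=1}^m(u_i-\bar u)u'_i=\frac1m\sum_{1\le i<i'\le m}(u_i-u_{i'})(u'_i-u'_{i'}),\tag{12}$$
where $\bar u$ is the mean of $u_1,\dots,u_m$. Fix $j$ and take $u_i=\pi_i[t]$ and $u'_i=d_{ij}$. Every term on the right is nonnegative, since $d_{ij}$ is a nondecreasing function of $\pi_i[t]$. Moreover, $d_{ij}>0$ forces $\pi_i-\pi_j\ge U_j/9-o(\|U\|)\ge c\|U\|$. So the sum is at least $c\|U\|\max_id_{ij}$. Since $2^t(\pi_i-\bar\pi)=y_i[t]+o(|z[t]|)$, summing over $j$ gives $\langle y[t],d\rangle\ge c|z[t]||d|$.

Finally, in a profile the hub, each set of plain nodes and each satellite are constant. Equations (10) and (11) hold at time $0$ with $z[-2]=z[-1]=z[0]$. The same calculation therefore applies at $t=0,1,2$. ∎

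At all other times the dampers dominate.

**Lemma 6.** *If $t\ge t_0$ is neither positive nor negative, then $|y[t+1]|\le(1-c/n)|y[t]|$.*

*Proof.* Translate and scale the state at time $t$ so that $\|U\|=1$, $U_0\le0$ and $\|x-x^U\|=R=o(1)$.

Consider $v\in K_i$. If $v$ removes fewer than $f$ values on one side, count each unused removal as the removal of a value equal to $x_v[t+1]$. Then $D_vx_v[t+1]$ is exactly the sum over the closed neighborhood of $v$, minus the $2f$ removals.

We claim that the $f$ upper removals sum to $fM+o(1)$, where $M$ is the largest profile value in that neighborhood. If all $f$ are used, this holds because at least $f$ neighbors have profile value $M$. Otherwise $M-x_v^U\le2R$. The neighborhood has profile values at distance at least $|U_i|/9$ on both sides of $x^U_v$, so $|U_i|\le18R$. In this case $M$, the values actually removed from above, and $x_v[t+1]$ are all $o(1)$, and the claim holds again. The lower removals behave symmetrically.

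Let $I_j$ be the smallest interval containing $0$, $\frac{10}9U_j$ and $\frac95U_0$. Let $u_{ij}$ be $U_i$ minus the point of $I_j$ nearest to it, so that $u_{0j}=u_{jj}=0$. For a $j$-damper in $K_i$, the two extreme profile values sum to $\max I_j+\min I_j+u_{ij}$. Up to terms independent of $i$, the quantity $D_vx_v[t+1]$ therefore equals

- $S_i+o(1)$ for a plain node;
- $S_i-fu_{ij}+o(1)$ for a $j$-damper;
- $S_i+O(1)$ for each of the $O(1)$ readers.

Summing over the cliques as before,
$$z_i[t+1]=z_i[t]-\frac{2^{t+5}f\delta n}{9D^2}\sum_ju_{ij}+o(2^t/n).$$

For each $j$, $u_{ij}$ is a nondecreasing function of $U_i$. By (12), $\sum_iy_iu_{ij}\ge0$. Now let $U_i$ and $U_j$ be the largest and smallest of $U_1,\dots,U_m$. Since the coordinates of $U$ sum to zero, $U_i\ge1/m$. Since $t$ is not positive, $U_j<\frac56U_i$. Hence $\max I_j\le\frac{25}{27}U_i$ and $u_{ij}\ge\frac2{27}U_i$. This pair alone contributes at least $2^t/(81m^3)$ to (12), applied to $y$.

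It follows that $|y[t+1]|^2\le|y[t]|^2-c\,4^t/n$. Since $|y[t]|=O(2^t)$, the lemma follows. ∎

We can now prove the main result.

*Proof of Theorem 1.* Fix $n$ large enough for all the estimates in this section, and so that $\epsilon$ is admissible in Lemma 3 and $2^{-1/k}\le1-\epsilon/4$. Output $\mathcal G$ and $\Delta=\epsilon\gamma/6$.

We first show that, for $t\ge t_0+3$,
$$|y[t]|\ge\tau|a[t]|/2\quad\Longrightarrow\quad|y[t+1]|\le(1-\epsilon/4)|y[t]|.\tag{13}$$
If $t$ is neither positive nor negative, this follows from Lemma 6, because $\epsilon=O(n^{-2})$. Otherwise we may assume by symmetry that $t$ is positive, so $a[t]>0$.

Let $y^*$ be the projection of $z[t]+\epsilon g(z[t-2])$ onto $\mathbf1^\perp$. We have $|z[t]|=O(|y[t]|)$, and (8) gives $g(z[t-2])=g(z[t])+O(|z[t]|/n)$. By Lemma 3(a),
$$|y^*|^2\le(1-\epsilon+o(\epsilon))|y[t]|^2.$$
By Lemma 5 and $y^*=y[t]+O(\epsilon|z[t]|)$,
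$$|y[t+1]|^2\le|y^*|^2-2\langle y^*,d\rangle+|d|^2\le|y^*|^2.$$
This proves (13).

Next suppose that $z[t]\in\mathcal C$, with $t\ge t_0+3$. Then $d=0$, and Lemma 3(b) with (8) gives $|a[t+1]/a[t]-1|\le\epsilon/4$. It follows that $z[t+1]\in\mathcal C$, by (13) if $|y[t]|\ge\tau a[t]/2$ and by (8) otherwise. So from this time on, $z$ is a confined solution of (3). The same holds for $-z$ if $z[t]\in-\mathcal C$.

Apart from a bounded number of steps, every trajectory therefore passes through at most three stages.

1. Until $t_0$, Lemma 4 bounds $2^t\Phi[t]$ by a constant times $2^{-t/k}\Phi[0]$.
2. Until $z$ enters $\pm\mathcal C$, we have $|z|=\Theta(|y|)$, and $|y|$ shrinks by the factor $1-\epsilon/4$ at every step.
3. From then on, $|z|=\Theta(|a|)$ and Lemma 3(c) applies.

Together with (8), this gives a constant $C'$, depending only on $\mathcal G$, such that $\Phi[t]\le C'2^{-t}\Phi[0]$ for all initial values. If $\mathsf M$ is mortal, then since $\gamma\le1/2$ it gives
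$$\Phi[t]\le C'\,2^{-t}(1-\epsilon\gamma/3)^t\,\Phi[0].$$
Hence $\rho_f(\mathcal G)\le1/2$ always, and $\rho_f(\mathcal G)\le1/2-\Delta$ if $\mathsf M$ is mortal.

If $\mathsf M$ is immortal, take the solution from Lemma 3(d), and start W-MSR at the profile with $U_i-U_0=z_i[0]$. By Lemma 5 and induction, the algorithm reproduces this solution exactly. So $z[t]\in\mathcal C$ and $a[t]=1$ for all $t$. By (8), $\Phi[t]=\Theta(2^{-t})$, and $\rho_f(\mathcal G)=1/2$. ∎

## VI. Conclusion and Discussion

Robustness guarantees that W-MSR reaches consensus, but no amount of robustness makes its rate computable, even with equal weights and no malicious nodes. Upper bounds on the rate can be improved indefinitely and made to converge to the true value, yet no procedure can tell in general how close they have come. By Corollary 1, there is also no complete system of checkable certificates for the statement $\rho_f(\mathcal G)\ge1/2$.

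Our graphs are large and dense, and the gap $\Delta$ depends on the machine. We have not ruled out approximation to a fixed accuracy, or computation on graphs of bounded degree. Our result does exclude any method that finds the rate for each given placement of malicious nodes, since the empty placement is one of them. The worst rate over all $f$-local placements and strategies is a different quantity, and we leave its computability open.

## Appendix

*Proof of Lemma 4.* Let $A$ be the stochastic matrix that averages over closed neighborhoods without filtering. Every degree is $\Theta(n)$, so
$$x[t+1]=Ax[t]+O(\Phi[t]/n).\tag{14}$$
Translate the state so that $\|x[t]\|\le\Phi[t]$. Up to an error $O(\Phi[t]/n)$, the next value of a plain node in $K_i$ is $(S_i+S_W)/D$, and that of an active node is $8(S_i+S_W+S_X)/(9D)$. Summing over $K_i$ gives
$$U[t+1]=\tfrac12U[t]+O(\Phi[t]/n).\tag{15}$$

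Divide the nodes into *cells*: the plain part of each $K_i$, the active part of each $K_i$, the hub, the pool, and the individual satellites. The closed neighborhoods of two nodes in one cell differ in $O(1)$ nodes. Hence $Ax$ is within $O(\|x\|/n)$ of a vector that is constant on cells. On such vectors, $A$ agrees up to $O(1/n)$ with a rational stochastic matrix $\bar A$ that is independent of $n$. Its entries are the limiting fractions of a neighborhood that lie in each cell.

We have $\bar A\mathbf1=\mathbf1$ and $\bar Ax^U=\frac12x^U$. To check the second identity at a satellite of gain $\alpha$, note that its batch has weight $\alpha/2$. The remaining weight lies on the pool and on dampers spread equally over the cliques, and these contribute zero. At the other cells, the identity follows from $S_i=DU_i/2$ and $\sum_iU_i=0$.

We now show that all other eigenvalues of $\bar A$ have modulus below $1/2$. The columns of the satellites are zero, so these cells contribute only zero eigenvalues. On the remaining cells, $\bar A$ commutes with permutations of $K_0,\dots,K_m$, and splits into two parts.

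The first part acts on vectors that vanish on $W\cup X$ and whose plain values and active values each sum to zero over the cliques. It consists of $m$ copies of a $2\times2$ matrix of rank one and trace $1/2$. This accounts for the profiles and for further zero eigenvalues.

The second part acts on vectors that are the same in all cliques. It is a $4\times4$ matrix whose entries are rational functions of $\delta$. In the order plain, hub, active, pool, it tends as $\delta\to0$ to
$$\begin{pmatrix}\frac12&\frac12&0&0\\[2pt]\frac{m+1}{m+2}&\frac1{m+2}&0&0\\[2pt]\frac49&\frac49&0&\frac19\\[2pt]0&0&1&0\end{pmatrix},$$
whose eigenvalues are $1$, $-m/(2m+4)$ and $\pm1/3$. We choose $\delta$, by a finite search, so that the three eigenvalues other than $1$ have modulus below $1/2$.

The seminorm $R$ vanishes on constants and profiles and is at most $C\|\cdot\|$. We can therefore compute $k$, independent of $n$, such that $R(\bar A^{k-1}x)\le2^{-k}\|x\|/8$ for every $x$ that is constant on cells. Write $x[t]$ as a constant, plus a profile, plus a vector of norm $R[t]$, and apply (14) $k$ times. For large $n$ this yields
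$$R[t+k]\le\tfrac18\,2^{-k}R[t]+O(\Phi[t]/n)\le\tfrac14\,2^{-k}R[t]+O(\|U[t]\|/n).\tag{16}$$
The same decomposition gives $R[t+1]=O(R[t]+\Phi[t]/n)$.

Let $t_0$ be the first multiple of $k$ at which $R\le\|U\|/\sqrt n$, or $\infty$ if there is none. At each earlier multiple of $k$, we have $\Phi=O(\sqrt nR)$, and (16) gives $R[t+k]\le2^{-k-1}R[t]$. Since $\Phi$ is nonincreasing, the bound for $t\le t_0$ follows.

If $R[t]\le\|U[t]\|/\sqrt n$, then (15) gives $\|U[t+k]\|=(2^{-k}+O(1/n))\|U[t]\|$. By (16), $R[t+k]\le\|U[t+k]\|/\sqrt n$. This inequality therefore holds at every multiple of $k$ from $t_0$ on. The one-step bounds extend it, with a larger constant, to the times in between. Thus $\Phi[t]=O(\|U[t]\|)$ for all $t\ge t_0$, and (15) gives the remaining estimate. If $x[0]$ is a profile, then $R[0]=0$ and $t_0=0$. ∎
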